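# Differentially Private Aggregation of Bounded Time-Series with k Unknown Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier Perturbation Algorithm of Rastogi and Nath answers $n$ queries of sensitivity one under $\epsilon$-differential privacy. Its error is $O(k/\epsilon)$ plus the error of reconstructing the answers from their $k$ *lowest* frequencies. If the $k$ frequencies are arbitrary and unknown, the standard bound is $O(kL/\epsilon)$, where $L=\log(en/k)$.

We show that the standard bound is not optimal. For every fixed $a>0$ and all $k\ge L^{1+a}$, our algorithm has expected root-mean-square error $O(k\sqrt L/\epsilon)$ plus a constant times the best *maximum* reconstruction error achievable with $k$ frequencies. It does not need to know $k$. For $\epsilon\le1$ we prove a matching lower bound. For smaller $k$ we determine the optimal error on exactly sparse answers, $(k\sqrt L+\sqrt k\,L)/\epsilon$, up to a factor $O(\log^3(3k))$.

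The main tool is a covering theorem for sequences that are both bounded and Fourier-sparse. The algorithm uses a trusted server, and we do not claim that it is computationally efficient.

## 1 Introduction

A few frequencies often explain an aggregate time-series, but they need not be the lowest ones.

**E1:** Traffic counts recorded over several months have daily and weekly cycles, whose harmonics are scattered through the spectrum.

**E2:** Total electricity demand combines slow seasonal changes with fast cycles whose periods the analyst may not know.

In both examples one person can affect every answer, but can change each answer only by a bounded amount. Rastogi and Nath [21] studied this setting. Their main accuracy result, Theorem 4.2, bounds the error of their algorithm $\mathrm{FPA}_k$ by $O(k/\epsilon)$ plus the reconstruction error of the first $k$ Fourier coefficients. They point out that the largest $k$ coefficients would reconstruct better, and they leave the private choice of those coefficients unresolved [21, Sec. 7.2].

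There are at most $e^{kL}$ sets of $k$ frequencies, so the exponential mechanism [18] can make this choice with error $O(kL/\epsilon)$. To our knowledge this is the best previous bound, and it is optimal if only the $L_2$ sensitivity is known. It ignores, however, the bound on a user's contribution to *each* answer.

| Frequencies | Method | Root-mean-square error, up to constants |
|---|---|---|
| Lowest $k$ | $\mathrm{FPA}_k$ [21] | $k/\epsilon+\mathrm{RE}_2$ |
| Any $k$ | Exponential mechanism on a cover | $kL/\epsilon+\mathrm{RE}_2$ |
| Any $k\ge L^{1+a}$ | **This paper** | $k\sqrt L/\epsilon+\mathrm{RE}_\infty$ |
| Any $k$ | **This paper** | $(k\sqrt L+\sqrt kL)\log^3(3k)/\epsilon+\mathrm{RE}_\infty$ |

*Table 1: Error bounds with a trusted server. $\mathrm{RE}_2$ and $\mathrm{RE}_\infty$ are the root-mean-square and maximum reconstruction errors for the permitted frequencies.*

Our contributions are as follows.

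► We give the Refined Fourier Perturbation Algorithm (RFPA), which satisfies all four rows of Table 1 for all $k$ simultaneously (Theorem 5.4 and Corollary 5.5).

► We prove a covering theorem for bounded sparse sequences (Theorem 4.2). For $k\ge L^{1+a}$, the $k$-sparse sequences with entries in $[-1,1]$ can be described to any fixed root-mean-square accuracy with $O(k\log(2L))$ bits. Listing the frequencies takes order $kL$ bits.

► For $\epsilon\le1$ we prove the lower bound $\Omega((k\sqrt L+\sqrt kL)/\epsilon)$. We also show that $kL/\epsilon$ cannot be improved if reconstruction error is measured only by $\mathrm{RE}_2$ (Theorem 6.1).

## 2 Preliminaries

### 2.1 Problem Setup and System Model

As in [21, Sec. 4], a trusted server holds the data $I$ of all users. Two databases are *neighbors* if they differ by the presence of one user. The query sequence $\mathbf Q=\mathrm Q_1,\dots,\mathrm Q_n$ is *normalized*, meaning that each $\mathrm Q_i$ changes by at most 1 between neighbors. We write $x=\mathbf Q(I)\in\mathbb R^n$.

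Norms of sequences are averages:
$$\langle u,v\rangle=\tfrac1n\sum_iu_iv_i,\qquad \|u\|_p=\Big(\tfrac1n\sum_i|u_i|^p\Big)^{1/p},\qquad\|u\|_\infty=\max_i|u_i|.$$
For coefficient vectors we use the ordinary norms, written $|\cdot|_p$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C,c$ denote positive absolute constants that may change between occurrences.

### 2.2 Privacy Definition and Background

**Definition 2.1 (Privacy [8]).** An algorithm $A$ is $\epsilon$-differentially private if $\Pr[A(I)\in E]\le e^\epsilon\Pr[A(I')\in E]$ for all neighbors $I,I'$ and all events $E$.

Privacy parameters add under adaptive composition. Adding Laplace noise $\mathrm{Lap}(1/\epsilon)$ to a number of sensitivity 1 is $\epsilon$-differentially private [8].

**Exponential mechanism [18].** Let each candidate $y$ have a score $q(y)$ of sensitivity 1 and a public weight $\pi(y)$. Sampling $y$ with probability proportional to $\pi(y)e^{-\epsilon q(y)/2}$ is $\epsilon$-differentially private. For a finite candidate set $\mathcal Y$ with equal weights, the output satisfies
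$$q(y)\le\min q+2(\log|\mathcal Y|+v)/\epsilon \tag{1}$$
with probability at least $1-e^{-v}$.

**Definition 2.2 (Utility [21]).** If $A$ outputs $y$, then $error_i(A)=\mathbb E|y_i-x_i|$ and $error(A)=(\sum_ierror_i(A)^2)^{1/2}$.

By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|y-x\|_1\le error(A)/\sqrt n\le\mathbb E\|y-x\|_2.$$
We prove upper bounds on the right side and lower bounds on the left side. Both therefore apply to $error(A)$.

## 3 Sketch of our solution

This section is informal. Suppose two answer sequences are at root-mean-square distance $\alpha$, and their difference has a peak of height $\rho\alpha$. Passing from one to the other takes at least $\rho\alpha$ users. A private algorithm can therefore hope to distinguish about $e^{\epsilon\rho\alpha}$ such alternatives.

For $k\ge L$, a typical $k$-sparse difference has $\rho$ at least of order $\sqrt L$. Balancing $\epsilon\rho\alpha$ against $kL$ suggests $\alpha=k\sqrt L/\epsilon$. The obstacle is that some sparse sequences have no high peak. We deal with them in two stages.

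**1) Sequences without high peaks are few.** We read the large coefficients of a sequence one at a time. Those already read determine a small set of frequencies, called a *container*. If we can keep finding large coefficients outside the current container, the sequence must have a high peak. Hence a short list of frequencies of a bounded sequence confines all its other large coefficients to a small set.

**2) Refinement.** Applying this bound takes care, because privacy is governed by $\|\cdot\|_\infty$ while our cover is accurate only in $\|\cdot\|_2$. We maintain a public estimate and an unpublished sparse sequence. The latter is close to the estimate in $\|\cdot\|_2$ and close to the truth in $\|\cdot\|_\infty$. Each round halves the second distance and slightly increases the first. The increases and the privacy costs both have bounded sums.

## 4 Covering Bounded Sparse Sequences

### 4.1 The Fourier basis

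We use the real (Hartley) form of the Discrete Fourier Transform. Put $\operatorname{cas}z=\cos z+\sin z$. Let $\phi_1,\dots,\phi_n$ be the sequences $i\mapsto\operatorname{cas}(2\pi ji/n)$ for the first $n$ frequencies in the list $j=0,1,-1,2,-2,\dots$. They are orthonormal, and $\phi_1\equiv1$. Write $\hat u(\gamma)=\langle u,\phi_\gamma\rangle$.

The identity $\operatorname{cas}z\operatorname{cas}z'=\cos(z-z')+\sin(z+z')$ gives the second of the two bounds
$$\|\phi_\gamma\|_\infty\le\sqrt2,\qquad |\widehat{\phi_\gamma\phi_\xi}|_1\le2. \tag{2}$$

For $1\le k\le B\le n$, let $\mathcal F(k,B)$ consist of the sequences with at most $k$ nonzero coefficients, all indexed in $[B]$. From now on put
$$L=\log(eB/k),\qquad \mathrm{RE}^{k,B}_p(x)=\min_{f\in\mathcal F(k,B)}\|x-f\|_p\quad(p=2,\infty).$$
Both reconstruction errors have sensitivity at most 1. Taking $B=k$ permits only the lowest frequencies. Taking $B=n$ permits every real sequence with at most $k$ nonzero DFT coefficients.

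### 4.2 Containers

Fix positive integers $s,d$ and put $\theta_0=s^{-1/(2d+2)}/8$. A *signed list* is a finite sequence of pairs $(\gamma_t,\omega_t)\in[n]\times\{-1,1\}$. We write $D_t$ for the first $t$ pairs of a list $D$.

**Lemma 4.1 (Containers).** *Let $m\le s$ be a positive integer and let $\sqrt s/m\le\theta\le\theta_0$. Put $T=m\theta^2$ and $N=\lceil se^{15T}\rceil$. Each signed list $D$ of length less than $m$ can be assigned a set $\mathcal C(D)\subseteq[n]$ of size at most $N$ so that the following holds. Every list of length $m$ with $\gamma_t\notin\mathcal C(D_{t-1})$ for all $t$ satisfies*
$$\theta\sum_{t=1}^m\omega_t\hat g(\gamma_t)\le20d\,\|g\|_\infty\qquad\text{for all }g\in\mathcal F(s,n). \tag{3}$$

The proof is in Appendix A.1. It shows that a list drawn adaptively, with $N$ equally likely indices at each step, satisfies (3) with probability at least $1/2$. The container consists of the $N$ indices most likely to lead to a violation.

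### 4.3 The covering theorem

**Theorem 4.2 (Covering).** *Let $1\le s\le B\le n$, let $d$ be a positive integer, and let $\rho\ge1$ and $L'\ge\log(eB/s)$. There is a finite set $\mathcal N\subseteq\{z:\|z\|_2\le\rho\}$ such that every $g\in\mathcal F(s,B)$ with $\|g\|_\infty\le\rho$ is within $\|\cdot\|_2$-distance 1 of $\mathcal N$, and*
$$\log|\mathcal N|\le C\Big[s(d\rho)^2\log\Big(e+\frac{L'}{(d\rho)^2}\Big)+d\rho\,s^{\frac12+\frac1{2d+2}}L'\Big].$$

The proof is in Appendix A.2.

## 5 Refined Fourier Perturbation Algorithm

### 5.1 Basics: coarse estimation and selection

We begin with two standard uses of the exponential mechanism.

**Coarse$_p(k,B,\epsilon)$.** For every $k$-element set $S\subseteq[B]$, fix a maximal $(32k/\epsilon)$-separated subset $Z_S$ of $\operatorname{span}\{\phi_\gamma:\gamma\in S\}$ in the norm $\|\cdot\|_p$. Sample a pair $(S,y)$ with $y\in Z_S$, with probability proportional to $e^{-\epsilon\|x-y\|_p/2}$. Return $y$.

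**Select$(\epsilon)$.** The input is a collection of *models* $\mu$, at most two for each pair $(k,B)$. Each model has a score $\sigma_\mu\ge0$ of sensitivity 1 and a public cost $\kappa_\mu\ge\max(k,\log B)$. Return $\mu$ with probability proportional to $e^{-\epsilon\sigma_\mu/2-4\kappa_\mu}$.

**Lemma 5.1.** *Both procedures are $\epsilon$-differentially private. The output $y\in\mathcal F(k,B)$ of Coarse$_p$ satisfies*
$$\mathbb E\exp\Big(\frac\epsilon4\big(\|y-x\|_p-2\,\mathrm{RE}_p^{k,B}(x)\big)\Big)\le e^{18kL}. \tag{4}$$
*The output $\hat\mu$ of Select satisfies $\mathbb E[\sigma_{\hat\mu}+\kappa_{\hat\mu}/\epsilon]\le\min_\mu(\sigma_\mu+10\kappa_\mu/\epsilon)$.*

The proof is in Appendix B.1. By Jensen's inequality, (4) gives the standard bound $\mathbb E\|y-x\|_p\le2\,\mathrm{RE}_p^{k,B}(x)+72kL/\epsilon$.

### 5.2 The Algorithm

Define
$$R=R(k,B)=\min_{d\in\{1,2,\dots\}}d\Big(k\sqrt L+k^{\frac12+\frac1{2d+2}}L\log^2(3k)\Big). \tag{5}$$
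Let $d$ attain the minimum, and let $J$ be the least nonnegative integer with $2^JR\ge kL$. For $0\le j<J$ put
$$w_j=2^{-j/5}+1/J,\qquad\rho_j=4\cdot2^{J-j}/w_j.$$
Then $\sum_jw_j\le9$ and $\rho_j\ge1$. Let $\mathcal N_j$ be the set from Theorem 4.2 with $s=\min(2k,B)$, $L'=L$ and $\rho=\rho_j$. Below, $M$ is a sufficiently large absolute constant.

**Algorithm 5.1** Refine$(k,B,\epsilon)$

1. Compute $y^0=\mathrm{Coarse}_\infty(k,B,\epsilon)$.
2. Compute $\alpha=|\mathrm{RE}^{k,B}_\infty(x)+\mathrm{Lap}(1/\epsilon)|+MR/\epsilon$.
3. For $j=0,\dots,J-1$, sample $y^{j+1}$ from $y^j+w_j\alpha\,\mathcal N_j$ with probability proportional to $e^{-w_j\epsilon q_j(y)/2}$, where
$$q_j(y)=\min\big\{\|x-f'\|_\infty:\ f'\in\mathcal F(k,B),\ \|f'-y\|_2\le(w_0+\dots+w_j)\alpha\big\}.$$
Discard candidates for which no such $f'$ exists. If none remain, put $y^{j+1}=y^j$.
4. Return $y^J$.

The complete algorithm uses three kinds of model for each $(k,B)$.

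| Model | Score | Cost |
|---|---|---|
| Refine | $\mathrm{RE}_\infty^{k,B}(x)$ | $R$ |
| Coarse$_2$ | $\mathrm{RE}_2^{k,B}(x)$ | $kL$ |
| Coarse$_\infty$ | $\mathrm{RE}_\infty^{k,B}(x)$ | $kL$ |

Each cost is at least $k+L-1\ge\max(k,\log B)$, as Select requires.

**Algorithm 5.2** RFPA$(\epsilon)$, in which every subroutine uses the parameter $\epsilon'=\epsilon/15$

1. Select among the Refine and Coarse$_2$ models. Run the chosen procedure to get $y'$.
2. Select among the Coarse$_\infty$ models. Run the chosen procedure to get $y''$.
3. Compute $b=\max(0,\|x-y''\|_\infty+Z)$, where $Z\sim\mathrm{Lap}(1/\epsilon')$.
4. Return $y$, where $y_i$ is the point of $[y''_i-b,\,y''_i+b]$ nearest to $y'_i$.

**Theorem 5.2 (Privacy).** *For every normalized query sequence, RFPA$(\epsilon)$ is $\epsilon$-differentially private.*

**Proof.** Given the earlier outputs of Refine, the candidates in round $j$ and the sets over which $q_j$ minimizes do not depend on $x$. Thus $q_j(y)$ is the $\|\cdot\|_\infty$-distance from $x$ to a fixed set, and has sensitivity at most 1. Refine therefore spends at most $(2+\sum_jw_j)\epsilon'\le11\epsilon'$. Steps 1, 2 and 3 of RFPA spend at most $12\epsilon'$, $2\epsilon'$ and $\epsilon'$. ∎

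### 5.3 Analyzing accuracy

**Proposition 5.3.** *The output of Refine$(k,B,\epsilon)$ satisfies $\mathbb E\|y^J-x\|_2\le C(\mathrm{RE}_\infty^{k,B}(x)+R/\epsilon)$.*

The proof is in Appendix B.2. Our main theorem follows.

**Theorem 5.4 (Utility).** *For every normalized query sequence, every database and every $\epsilon>0$, the output $y$ of RFPA satisfies*
$$\mathbb E\|y-x\|_2\le C\min_{1\le k\le B\le n}\ \min\Big\{\mathrm{RE}_\infty^{k,B}(x)+\frac{R(k,B)}\epsilon,\ \ \mathrm{RE}_2^{k,B}(x)+\frac{kL}\epsilon\Big\},$$
$$\mathbb E\|y-x\|_\infty\le C\min_{1\le k\le B\le n}\Big\{\mathrm{RE}_\infty^{k,B}(x)+\frac{kL}\epsilon\Big\}.$$

**Proof.** Condition on the selected models and apply Proposition 5.3 and (4). Then average using the guarantee for Select. This proves the first bound for $y'$ and the second for $y''$.

Each $x_i$ is within $|Z|$ of the interval in Step 4, and projection onto an interval does not increase distances. Hence $|y_i-x_i|\le|y'_i-x_i|+|Z|$. Also $\|y-x\|_\infty\le2\|y''-x\|_\infty+|Z|$. Finally, $\mathbb E|Z|=15/\epsilon$ and every cost is at least 1. ∎

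**Corollary 5.5.** *For every $a>0$ there is a constant $C_a$ such that, whenever $k\ge L^{1+a}$,*
$$\mathbb E\|y-x\|_2\le C\,\mathrm{RE}_\infty^{k,B}(x)+C_a\,k\sqrt L/\epsilon.$$
*For all $k\le B$, the bound holds with last term $C(k\sqrt L+\sqrt kL)\log^3(3k)/\epsilon$.*

**Proof.** For the first claim take $d=\lceil2(1+a)/a\rceil$ in (5). The ratio of the second summand to the first is then at most $k^{-a/(4+4a)}\log^2(3k)$, which is bounded in terms of $a$. For the second claim take $d=\lceil\log(3k)\rceil$. ∎

**Comparison with $\mathrm{FPA}_k$.** Let $\mathrm{RE}_i^k$ be the error at position $i$ of the reconstruction from the first $k$ DFT coefficients, as in [21]. The real part of that reconstruction lies in $\mathcal F(k',k')$ with $k'=\min(2k+1,n)$, and there $L=1$. So Theorem 5.4 gives, for every $k$ at once,
$$\frac{error(\mathrm{RFPA})}{\sqrt n}\le C\Big(\frac k\epsilon+\Big(\frac1n\sum_i(\mathrm{RE}^k_i)^2\Big)^{1/2}\Big).$$
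Up to a constant, this is the total-error bound implied by [21, Theorem 4.2]. For an individual position we obtain $C(k/\epsilon+\max_i\mathrm{RE}_i^k)$. We do not retain the dependence on that position's own reconstruction error.

## 6 Lower Bounds

Let each user $u$ hold a sequence $I_u\in[-1,1]^n$, and let $\mathbf Q(I)=\sum_uI_u$. The number of users is unrestricted.

**Theorem 6.1.** *Let $0<\epsilon\le1$ and $1\le k\le B\le n$, and let $y$ be the output of an $\epsilon$-differentially private algorithm.*

*(i) Some database with $x\in\mathcal F(k,B)$ has $\mathbb E\|y-x\|_1\ge c(k\sqrt L+\sqrt kL)/\epsilon$.*

*(ii) If $K\ge1$ and $\mathbb E\|y-x\|_1\le K\,\mathrm{RE}_2^{k,B}(x)+b$ for all databases, then $b\ge ckL/(K\epsilon)$.*

*(iii) If users may hold any sequence with $\|I_u\|_2\le1$, then (i) holds with $ckL/\epsilon$.*

The proof is in Appendix C. By part (i), the optimal error on $\mathcal F(k,B)$ is $\Theta_a(k\sqrt L/\epsilon)$ for $k\ge L^{1+a}$. For $k<L^2$, our upper and lower bounds differ by at most a factor $O(\log^3(3L))$.

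Parts (ii) and (iii) explain why the usual analyses stop at $kL/\epsilon$. Neither $\mathrm{RE}_2$ nor the $L_2$ sensitivity carries enough information to go further.

## 7 Related Work

**Transform methods.** Ács, Castelluccia and Chen [1] optimize Fourier perturbation for histograms. Leukam Lako, Lajoie-Mazenc and Laurent [16] develop Fourier and wavelet methods for electricity data. Li, Zhang, Winslett and Yang [17] use compressed sensing for unknown supports and choose the sparsity by the exponential mechanism. Their neighboring inputs differ by 1 in total, whereas ours may differ by 1 in every position.

**Private estimation.** Running the exponential mechanism on a cover is standard; see [5, 10] for sparse estimation. Chen, Sridharan and Steurer [7] give a polynomial-time algorithm for sparse Gaussian means whose privacy cost is linear in $k$ up to logarithms. Our question concerns that logarithm when contributions are bounded in the time domain. The square-root bounds for general query release [9, 20] grow with the number of users when stated for sums.

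Refine borrows two known ideas. Its score is of the inverse-sensitivity type [2], and it repeatedly shrinks a confidence region, as in [4]. Our lower bounds use the packing method [12] and a Gaussian construction familiar from vector balancing [11].

**Sparse spectra.** Without a bound on the entries, the unit-norm $k$-sparse sequences have metric entropy of order $kL$ at a small fixed scale; see [14] for this and related classes. Chang's theorem [6] and its variants [15] place a large spectrum in the span of few frequencies. Haviv and Regev [13] count Fourier-sparse Boolean functions, and Sanyal [23] bounds their Fourier dimension by $O(\sqrt k\log k)$. These are the closest results we know to Theorem 4.2, which concerns bounded real sequences on a cyclic group.

Our proof uses Riesz products, the classical route to Sidon inequalities such as (3). Integrating them against a signed measure to suppress unwanted terms is a device of Méla [19]. Encoding a set by a small subset and a container follows [3, 24].

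## 8 Conclusion

For bounded contributions, $\epsilon\le1$ and $k\ge L^{1+a}$, not knowing the $k$ frequencies of an aggregate increases the optimal root-mean-square error by a factor of order $\sqrt L$. Three questions remain open here: removing the factor $\log^3(3k)$ for small $k$, attaining the bound in polynomial time, and attaining it with a scalable distributed protocol such as that of [21].

## A Covering Bounded Sparse Sequences

### A.1 Proof of Lemma 4.1

If $N\ge n$, take $\mathcal C(D)=[n]$, and there is nothing to prove. Assume $N<n$. The hypotheses give
$$T\ge\theta\sqrt s\ge s/m\ge1.$$

**Defining the containers.** For a list $D$ of length $m$, put $V(D)=0$ if (3) holds and $V(D)=1$ otherwise. For shorter lists proceed backwards. Put
$$v_D(\gamma)=\max_{\omega=\pm1}V(D,(\gamma,\omega)).$$
Let $\mathcal C(D)$ be a set of $N$ indices with the largest values of $v_D$, and let $V(D)$ be the average of those values.

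Appending an index outside $\mathcal C(D)$, with either sign, cannot increase $V$. So it suffices to prove $V(\emptyset)\le1/2$.

Generate a random list by drawing $\gamma_t$ uniformly from $\mathcal C(D_{t-1})$ and giving it a maximizing sign $\omega_t$. Then $V(\emptyset)$ is the probability that this list violates (3). We now bound that probability.

**The increments.** Let $\mathbb E_{t-1}$ denote expectation given $D_{t-1}$. Put
$$Y_t=\omega_t\phi_{\gamma_t},\qquad\bar Y_t=\mathbb E_{t-1}Y_t,\qquad X_t=Y_t-\bar Y_t.$$
At every position, $|X_t|\le2\sqrt2$ and $\mathbb E_{t-1}X_t^2\le2$. For every sequence $u$ determined by $D_{t-1}$,
$$\|\bar Y_t\|_2=N^{-1/2},\qquad\mathbb E_{t-1}\langle X_t,u\rangle^2\le\|u\|_2^2/N,\qquad|\widehat{X_tu}|_\infty\le4|\hat u|_\infty. \tag{6}$$
The first two statements follow from orthonormality and Bessel's inequality. The third follows from (2), since $|\langle\phi_\gamma u,\phi_\xi\rangle|=|\langle u,\phi_\gamma\phi_\xi\rangle|\le2|\hat u|_\infty$.

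Expand the pointwise product
$$\Psi_t(z)=\prod_{i\le t}(1+z\theta X_i)=\sum_{j\ge0}z^jP_{j,t}.$$
Then $P_{0,t}\equiv1$. For $j\ge1$ we have $P_{j,0}=0$ and $P_{j,t}=P_{j,t-1}+\theta X_tP_{j-1,t-1}$.

**Step 1: the total energy is bounded.** Let $W_t=\sum_j\|P_{j,t}\|_2^2$. The cross terms have conditional mean zero, so
$$W_{t-1}\le\mathbb E_{t-1}W_t\le(1+2\theta^2)W_{t-1}.$$
Thus $W_t$ is a submartingale with $\mathbb EW_m\le e^{2T}$. Put $W=8e^{2T}$. Doob's inequality gives $\Pr[\max_tW_t>W]\le1/8$.

**Step 2: the energy is spread over many frequencies.** Put
$$\beta=s^{-1/4}/T,\qquad\lambda_1=4\theta,\qquad\lambda_{j+1}=4\theta(\lambda_j+\beta).$$
Since $\theta\le1/8$, induction gives $\lambda_j\le(4\theta)^j+8\theta\beta$. Define
$$F_j(z)=\max(|z|-\lambda_j,0)^4,\qquad\Phi_t=\sum_{j\ge1}\sum_\xi F_j\big(\hat P_{j,t}(\xi)\big).$$
Let $\tau$ be the first $t$ with $W_t>W$ or $\Phi_t>\beta^4$, and let $\tau=m$ if there is none.

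Suppose $1\le t\le\tau$. Then $|\hat P_{j,t-1}|_\infty\le\lambda_j+\beta$ for $j\ge1$, and $|\hat P_{0,t-1}|_\infty=1$. Fix $j\ge1$ and $\xi$. By (6) and (2), the increment
$$\Delta=\hat P_{j,t}(\xi)-\hat P_{j,t-1}(\xi)=\theta\langle X_t,P_{j-1,t-1}\phi_\xi\rangle$$
satisfies
$$\mathbb E_{t-1}\Delta=0,\qquad|\Delta|\le\lambda_j,\qquad\mathbb E_{t-1}\Delta^2\le2\theta^2W/N.$$
If $|z'-z|\le\lambda_j$, then $F_j''(z')\le12z^2$. Taylor's theorem at $z=\hat P_{j,t-1}(\xi)$ therefore gives
$$\mathbb E_{t-1}F_j(z+\Delta)\le F_j(z)+12z^2\theta^2W/N.$$
Summing over $j$ and $\xi$ yields $\mathbb E_{t-1}\Phi_t\le\Phi_{t-1}+12\theta^2W^2/N$. Since $\Phi_0=0$, we get $\mathbb E\Phi_\tau\le12TW^2/N$. By Markov's inequality,
$$\Pr[\Phi_\tau>\beta^4]\le768\,T^5e^{4T}s/N\le768\,e^{-9T}<1/8,$$
where we used $T^5\le e^{2T}$ and $T\ge1$. Together with Step 1, this shows that $\Phi_m\le\beta^4$ with probability at least $3/4$.

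On that event, Hölder's inequality gives, for all $g\in\mathcal F(s,n)$ and all $j>d$,
$$|\langle P_{j,m},g\rangle|\le\lambda_j|\hat g|_1+\beta|\hat g|_{4/3}\le\big((4\theta)^j\sqrt s+8\theta\beta\sqrt s+\beta s^{1/4}\big)\|g\|_2\le10\|g\|_2. \tag{7}$$
The three terms are at most 1, 8 and 1, because $\theta\le\theta_0$, $\theta\sqrt s\le T$ and $T\ge1$, respectively.

**Step 3: removing the terms of degree 0 and $2,\dots,d$.** Bernstein's inequality gives $|p'(0)|\le2d\max_{|z|\le1/2}|p(z)|$ for real polynomials $p$ of degree at most $d$, with $z$ real. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2d$, with $\int p\,d\nu=p'(0)$ for all such $p$.

Put $\nu_j=\int z^j\,d\nu$. Then
$$H:=\int\Psi_m(z)\,d\nu(z)=\theta\sum_tX_t+\sum_{j>d}\nu_jP_{j,m},\qquad\sum_{j>d}|\nu_j|\le2d\,2^{-d}\le1.$$
For $z\in[-1/2,1/2]$, each position of $\Psi_t(z)$ is a positive martingale of mean 1. Hence $\mathbb E\|H\|_1\le2d$, and $\|H\|_1\le8d$ with probability at least $3/4$.

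With probability at least $1/2$, both this bound and (7) hold. In that case every $g\in\mathcal F(s,n)$ satisfies
$$\begin{aligned}\theta\sum_t\omega_t\hat g(\gamma_t)&=\langle H,g\rangle-\sum_{j>d}\nu_j\langle P_{j,m},g\rangle+\theta\sum_t\langle\bar Y_t,g\rangle\\&\le8d\|g\|_\infty+10\|g\|_2+\theta mN^{-1/2}\|g\|_2.\end{aligned}$$
Since $(\theta m)^2=Tm\le Ts\le N$, the right side is at most $20d\|g\|_\infty$. Thus $V(\emptyset)\le1/2$. ∎

### A.2 Proof of Theorem 4.2

Put $r=40d\rho$. For $g\in\mathcal F(s,B)$ with $\|g\|_\infty\le\rho$, let
$$\Lambda(g)=\{\gamma:|\hat g(\gamma)|>1/(2\sqrt s)\}.$$
We count the possible sets $\Lambda(g)$.

**One stage.** Given $h\ge r^2$, put $\theta=\min(\theta_0,\,h/(r\sqrt s))$ and $m=\lceil r\sqrt s/\theta\rceil$. Then
$$m\theta^2\le h+1,\qquad mh\le h+r^2s+hr\sqrt s/\theta_0. \tag{8}$$
We claim that each $\Lambda(g)$ has an unordered signed subset of size at most $\min(m,s)$ that determines a set $\Gamma\supseteq\Lambda(g)$ with $|\Gamma|\le se^{16h}$.

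If $m>s$, use $\Lambda(g)$ itself. Otherwise Lemma 4.1 applies. Build a list $D$ by repeatedly appending the smallest index $\gamma\in\Lambda(g)$ that is unused and lies outside the current container, together with the sign of $\hat g(\gamma)$. If the list reached length $m$, the left side of (3) would exceed
$$\frac{m\theta}{2\sqrt s}\ge\frac r2=20d\rho,$$
a contradiction. So the process stops earlier. Then $\Lambda(g)$ lies in the set $\Gamma$ formed by $\mathcal C(D)$ and the indices of $D$. Since $h\ge1600$,
$$|\Gamma|\le s+\lceil se^{15(h+1)}\rceil\le se^{16h}.$$

The order of $D$ can be recovered from its unordered signed set. Indeed, the smallest eligible index of $\Lambda(g)$ at each step belongs to $D$, so it is also the smallest eligible index of $D$. This proves the claim.

**Successive stages.** Put $h_i=L'/2^i$. Let $\ell$ be the largest positive integer with $h_\ell\ge r^2$, or 0 if there is none. Then $h_\ell<2r^2$ and $\ell\le C\log(e+L'/r^2)$.

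Start with $\Gamma_0=[B]$, which has size at most $se^{16h_0}$. For $i=1,\dots,\ell$, apply the claim with $h=h_i$, and call the resulting parameter and set $m_i$ and $\Gamma_i$.

The signed subset used at stage $i$ lies in $\Lambda(g)\subseteq\Gamma_{i-1}$, and $|\Gamma_{i-1}|\le se^{32h_i}$. Put $m'=\min(m_i,s)$. Given the earlier stages, the logarithm of the number of choices for this subset is at most
$$m'\log\big(2es\,e^{32h_i}/m'\big)\le32m_ih_i+2s.$$
By (8) and $\sum_{i\ge1}h_i\le L'$, the total over all stages is at most $C(\ell r^2s+L'r\sqrt s/\theta_0)$.

Finally, $\Lambda(g)$ is a subset of $\Gamma_\ell$ of size at most $s$. Choosing it adds at most $s(1+16h_\ell)\le Cr^2s$ to the logarithm.

**The coefficients.** Deleting the coefficients outside $\Lambda(g)$ changes $g$ by at most $1/2$ in $\|\cdot\|_2$. What remains lies in a Euclidean ball of radius $\rho$ and dimension at most $s$. This ball contains a $1/2$-net of size at most $(1+4\rho)^s\le e^{r^2s}$.

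Let $\mathcal N$ be the union of these nets over all possible $\Lambda(g)$. Then
$$\log|\mathcal N|\le C\big((\ell+1)r^2s+L'r\sqrt s/\theta_0\big).$$
Substituting the values of $r$ and $\theta_0$ and the bound on $\ell$ proves the theorem. ∎

## B Refined Fourier Perturbation Algorithm

### B.1 Proof of Lemma 5.1

Both procedures are exponential mechanisms with scores of sensitivity at most 1, so both are private.

**Coarse.** Put $\eta=32k/\epsilon$ and $\sigma=\mathrm{RE}_p^{k,B}(x)$. The points of $Z_S$ within distance $u$ of $x$ lie in a ball of radius $2u$ in a $k$-dimensional normed space. Comparing volumes, there are at most $(1+4u/\eta)^k\le e^{\epsilon u/8}$ of them. Therefore
$$\sum_{z\in Z_S}e^{-\epsilon\|x-z\|_p/4}\le\int_0^\infty\frac\epsilon4e^{-\epsilon u/4}e^{\epsilon u/8}\,du=2.$$
In particular, the sampling distribution is well defined.

By maximality, some candidate is within $\sigma+\eta$ of $x$. So the normalizing sum is at least $e^{-\epsilon(\sigma+\eta)/2}$. There are at most $e^{kL}$ sets $S$, and hence
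$$\mathbb Ee^{\epsilon\|y-x\|_p/4}\le2e^{kL+16k+\epsilon\sigma/2}\le e^{18kL+\epsilon\sigma/2}.$$
This is (4).

**Select.** We have $\sum_\mu e^{-3\kappa_\mu}\le2\sum_{k,B\ge1}e^{-k}B^{-2}<2$. Bound the normalizing sum from below by the term of any fixed model $\mu$. This gives
$$\mathbb Ee^{\epsilon\sigma_{\hat\mu}/2+\kappa_{\hat\mu}}\le2e^{\epsilon\sigma_\mu/2+4\kappa_\mu}.$$
Jensen's inequality and $\kappa_\mu\ge1$ finish the proof. ∎

### B.2 Proof of Proposition 5.3

Put $\sigma=\mathrm{RE}_\infty^{k,B}(x)$, and choose $f\in\mathcal F(k,B)$ with $\|x-f\|_\infty=\sigma$. If $J=0$, then $kL\le R$ and (4) suffices. Assume $J\ge1$.

By (5) and the minimality of $J$,
$$2^J<2kL/R\le2\min(\sqrt k,\sqrt L/d),\qquad\text{and so}\qquad J^2\le\log^2(3k)\le R. \tag{9}$$

**The size of the nets.** We claim that, for an absolute constant $C_1$,
$$\log|\mathcal N_j|+3J\le C_1w_j^2\rho_jR. \tag{10}$$
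Put $u=d\rho_j/\sqrt L$. By (9) and $2^{-j}\le w_j^5$,
$$u\le8\cdot2^{-j}/w_j\le8w_j^4\le128.$$
In this range $u^2\log(e+u^{-2})\le Cu^{3/2}$. So the first term in Theorem 4.2 is at most
$$CkLu^{3/2}=Cdk\sqrt L\,\rho_j\sqrt u\le Cw_j^2\rho_jR.$$
By (5), (9) and $w_j\ge1/J$, the second term is at most $C\rho_jR/\log^2(3k)\le Cw_j^2\rho_jR$. Finally, $w_j^2\rho_jR\ge8R/J\ge8J$. This proves (10).

Fix $M=\max(76,8C_1)$.

**The invariant.** Put $t_j=4\cdot2^{J-j}\alpha$ for $0\le j\le J$, so that $t_j=w_j\rho_j\alpha$ for $j<J$. We show that, outside an event of small probability, for every $j\le J$ there is $f^j\in\mathcal F(k,B)$ with
$$\|f^j-y^j\|_2\le\alpha\sum_{i<j}w_i,\qquad\|f-f^j\|_\infty\le t_j. \tag{11}$$

By the Laplace tail bound and (4), the following both hold except with probability $2e^{-R}$:

- the noise in Step 2 has magnitude at most $R/\epsilon$;
- $\|y^0-x\|_\infty\le2\sigma+(72kL+4R)/\epsilon$.

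Assume they do. Then $\alpha\ge\sigma$ and $\alpha\ge MR/\epsilon$, so
$$\|f-y^0\|_\infty\le3\sigma+76\cdot2^JR/\epsilon\le t_0.$$
Thus (11) holds for $j=0$ with $f^0=y^0$.

Suppose (11) holds for some $j<J$. The sequence $(f-f^j)/(w_j\alpha)$ belongs to $\mathcal F(\min(2k,B),B)$ and is bounded by $\rho_j$. By Theorem 4.2, some $z\in\mathcal N_j$ satisfies $\|f-f^j-w_j\alpha z\|_2\le w_j\alpha$. The candidate $y^j+w_j\alpha z$ is therefore within $\alpha\sum_{i\le j}w_i$ of $f$ in $\|\cdot\|_2$, and its score is at most $\sigma$.

By (1) and (10), except with conditional probability $e^{-3J}$,
$$q_j(y^{j+1})\le\sigma+2C_1w_j\rho_jR/\epsilon\le\sigma+2C_1t_j/M\le\sigma+t_j/4.$$
Let $f^{j+1}$ attain the minimum that defines $q_j(y^{j+1})$. It satisfies the first half of (11) by definition. Since $t_j\ge8\alpha\ge8\sigma$,
$$\|f-f^{j+1}\|_\infty\le2\sigma+t_j/4\le t_j/2=t_{j+1}.$$
So (11) holds for $j+1$.

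**The expected error.** By (9), the total probability of the excluded events is at most
$$2e^{-J^2}+Je^{-3J}\le C4^{-J}.$$
Outside these events, (11) at $j=J$ gives $\|y^J-x\|_2\le9\alpha+4\alpha+\sigma\le14\alpha$.

On every outcome, $\|y^{j+1}-y^j\|_2\le t_j$, and hence
$$\|y^J-x\|_2\le\|y^0-x\|_\infty+8\cdot2^J\alpha.$$
By (4), the definition of $\alpha$, and $kL\le2^JR$, the right side has second moment at most $C4^J(\sigma+R/\epsilon)^2$. By Cauchy–Schwarz, the excluded events contribute at most $C(\sigma+R/\epsilon)$ to the expectation. Since $\mathbb E\alpha\le\sigma+(M+1)R/\epsilon$, the proposition follows. ∎

## C Lower Bounds

We first record the packing argument and then construct the sequences to which it is applied.

**Lemma C.1.** *Let $0<\epsilon\le1$. Let $f^1,\dots,f^m$, with $m\ge4$, be permitted user sequences at pairwise $\|\cdot\|_1$-distance at least $\eta$. Put $U=\lfloor\log(3m/4)/\epsilon\rfloor$. Then $U\ge c(\log m)/\epsilon$. For every $\epsilon$-differentially private algorithm there is a $j$ such that, on the database of $U$ copies of $f^j$, we have $\mathbb E\|y-x\|_1\ge U\eta/8$.*

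**Proof.** The bound on $U$ follows from $\log(3m/4)>1\ge\epsilon$.

Suppose the second claim fails. By Markov's inequality, on database $j$ the output lies in the open ball of radius $U\eta/2$ about $Uf^j$ with probability greater than $3/4$. These balls are disjoint. Each database is $U$ additions from the empty one. So on the empty database each ball has probability greater than $\frac34e^{-\epsilon U}\ge1/m$, which is impossible. ∎

**Lemma C.2.** *If $B\ge64k$, there is a family of at least $\max(4,e^{kL/4})$ sequences $g\in\mathcal F(k,B)$ such that*
$$\|g\|_4^4\le24,\qquad\|g\|_\infty\le C\sqrt{\min(k,L)},$$
*and whose pairwise $\|\cdot\|_1$-distances are at least an absolute constant $c_1>0$.*

**Proof.** A random $k$-subset of $[B]$ meets a given one in at least $k/2$ elements with probability at most $2^k(k/B)^{k/2}$. Greedy selection therefore gives at least
$$(B/4k)^{k/2}\ge\max(4,e^{kL/4})$$
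sets whose pairwise intersections have size less than $k/2$. We choose one sequence for each such set $S$.

Let $g=k^{-1/2}\sum_{\gamma\in S}G_\gamma\phi_\gamma$, where the $G_\gamma$ are independent standard Gaussians. Regard $g$ as the sampled values of a trigonometric polynomial of degree at most $B$ on the circle. Its value at each point is a centered Gaussian of variance at most 2. Thus $\mathbb E\|g\|_4^4\le12$, and $\Pr[\|g\|_4^4\le24]\ge1/2$.

Take $8B$ equally spaced points on the circle. By Bernstein's inequality, the derivative of the polynomial is bounded by $B$ times its supremum. So the supremum is at most twice the largest magnitude at these points. At each of them,
$$\Pr\big[|g|>2\sqrt{L+5}\big]\le2e^{-6}k/B.$$

For a centered Gaussian vector and closed symmetric convex sets $E,E'$, we have $\Pr[E\cap E']\ge\Pr[E]\Pr[E']$ [22]. We need only the case where one set is a slab, which goes back to Khatri and Šidák. It follows that $\|g\|_4^4\le24$ and $\|g\|_\infty\le4\sqrt{L+5}$ hold together with probability at least
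$$\tfrac12(1-2e^{-6}k/B)^{8B}\ge\tfrac12e^{-k}\ge e^{-2k}.$$

The probability that at least $k/4$ of the $|G_\gamma|$ are below $e^{-12}$ is at most $2^ke^{-3k}<e^{-2k}$. So some outcome satisfies both norm bounds and has fewer than $k/4$ such small coordinates. Fix this outcome. By (2) it also satisfies $\|g\|_\infty\le\sqrt{2k}\,\|g\|_2\le C\sqrt k$.

Let $g,g'$ be chosen for distinct sets $S,S'$. At least $k/4$ indices of $S\setminus S'$ have $|G_\gamma|\ge e^{-12}$, so $\|g-g'\|_2\ge e^{-12}/2$. Hölder's inequality $\|u\|_2^3\le\|u\|_1\|u\|_4^2$ then gives $\|g-g'\|_1\ge c_1$. ∎

**Proof of Theorem 6.1.** First suppose $B\ge64k$, and take the family from Lemma C.2. In each application of Lemma C.1 below, $U\ge ckL/\epsilon$.

(i) Divide the sequences by $C\sqrt{\min(k,L)}$, so that they lie in $[-1,1]^n$. Lemma C.1 gives error at least
$$\frac{ckL}{\epsilon\sqrt{\min(k,L)}}=\frac c\epsilon\max(k\sqrt L,\sqrt kL).$$

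(ii) Put $u=160K/c_1$. Let $\tilde g$ be $g$ with its entries truncated to $[-u,u]$. Then
$$\|g-\tilde g\|_2\le\|g\|_4^2/u\le5/u.$$
The sequences $\tilde g/u$ lie in $[-1,1]^n$ and are at pairwise $\|\cdot\|_1$-distance at least $c_1/(2u)$. Lemma C.1 gives a database with error at least $Uc_1/(16u)$. For that database, $\mathrm{RE}_2^{k,B}(x)\le5U/u^2$. Hence
$$b\ge\frac{Uc_1}{16u}-\frac{5KU}{u^2}=\frac{Uc_1}{32u}\ge\frac{ckL}{K\epsilon}.$$

(iii) Divide the sequences by $24^{1/4}$, so that $\|g\|_2\le1$, and apply Lemma C.1.

Now suppose $B<64k$. Then $L\le1+\log64$. All three parts follow once we find a database with $I_u\in[-1,1]^n$, $x\in\mathcal F(k,B)$ and error at least $ck/\epsilon$.

If $B\ge64$, apply the case of (i) already proved with $k'=\lfloor B/64\rfloor$, which satisfies $k/128\le k'\le k$. If $B<64$, then $k<64$, and it suffices to apply Lemma C.1 to the four constant sequences $\pm1$ and $\pm1/3$. ∎
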